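\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Div}{\textsc{Div}}
\newcommand{\SignedSum}{\textsc{SignedSum}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\allowdisplaybreaks

\title{\bf Rough $f$-Divergences for Product Distributions are $\#\P$-Hard,
and Random Smooth Ones Have the Power of $\NP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that computing an $f$-divergence between two product distributions is $\#\P$-hard whenever $f$ is not differentiable, and we determine how irregular $f'$ must be to force $\#\P$-hardness under non-uniform reductions.
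For a random $f$ of any fixed smoothness the picture is different: the problem is almost surely $\NP$-hard, yet it is not $\#\P$-hard unless the polynomial hierarchy collapses.
\end{abstract}

\section{Introduction}

A \emph{generator} is a convex function $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$.
The \emph{$f$-divergence} between two fully supported distributions on a finite set is
\[
D_f(P\|Q)=\sum_x Q(x)\,f\!\left(\frac{P(x)}{Q(x)}\right).
\]
The generator $|t-1|/2$ gives the total variation (TV) distance.
Bhattacharyya et al.~\cite{BGM24} proved that TV distance is $\#\P$-complete for product distributions, and contrasted it with the Kullback--Leibler, chi-square, and Hellinger divergences, which are easy because they tensorize.
Very few $f$-divergences tensorize~\cite{CCY26}, and all of them are sums of exponentially many terms.
The dichotomy theorems of counting complexity might therefore suggest that the hard ones are all hard in the same way as TV distance.
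We ask:
\begin{quote}
\it
Which $f$-divergences inherit the $\#\P$-hardness of TV distance, and can an $f$-divergence be $\NP$-hard without being able to count?
\end{quote}
Since $D_f$ may be irrational, we ask for a prescribed number of its bits.
For a fixed $f$, an instance of $\Div_f$ consists of $P=\bigotimes_{i=1}^n\Bern(p_i)$ and $Q=\bigotimes_{i=1}^n\Bern(q_i)$, with rational $p_i,q_i\in(0,1)$, and an integer $b\ge1$ in unary.
A \emph{valid answer} is a multiple of $2^{-b}$ at distance less than $2^{-b}$ from $D_f(P\|Q)$.
For TV distance, polynomially many bits determine the exact value.

We first show that $\Div_f$ is $\#\P$-hard for \emph{every} non-differentiable $f$, with no further assumption (Theorem~\ref{thm:rough}).
Under non-uniform reductions much less is needed: it suffices that, for some $c>0$ and at every small scale $2^{-b}$, the derivative $f'$ has a difference quotient of at least $2^{b^c}$ within a fixed compact interval.
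The exponent $b^c$ cannot be lowered to $b^{o(1)}$ unless $\#\P$ has subexponential circuits (Proposition~\ref{prop:sharp}).

We then answer the second question.
For a random smooth generator, such as one whose second derivative is driven by a Brownian bridge, an oracle for $\Div_f$ almost surely decides exactly the same decidable languages as an $\NP$ oracle, when both are used non-uniformly (Theorem~\ref{thm:random}).
Such a divergence can be used to count approximately.
Unless the polynomial hierarchy collapses, it cannot be used to count exactly, even though it is evaluated to exponential precision.

\paragraph{Notation:}

A \emph{reduction} to $\Div_f$ is a deterministic polynomial-time Turing reduction that is correct whichever valid answers it receives.
A \emph{non-uniform} reduction also gets polynomially many bits of advice for each input length.
Constants, reductions, and advice may depend on $f$.
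We write $[n]=\{1,\dots,n\}$, $f'$ for the right derivative, and $\preceq$ for the positive semidefinite order.
The \emph{likelihood ratio} of $(P,Q)$ is $R=P(x)/Q(x)$ with $x\sim Q$, so $D_f(P\|Q)=\E f(R)$.
It is a product of independent two-valued variables $R_1,\dots,R_n$.
Hence
\begin{equation}
\label{eq:char}
\KL(Q\|P)=-\sum_i\E\ln R_i
\qquad\text{and}\qquad
\varphi_{P,Q}(j):=\E R^{\ii j}=\prod_i\E R_i^{\ii j}
\end{equation}
can be computed to $b$ bits in polynomial time, for integers $j$ written in binary.

\section{The Hardness of Computing Rough Divergences}

Call $f$ \emph{rough} if there are $c>0$ and a compact interval $I\subset(0,\infty)$ such that, for all large $b$, the function $f'$ increases by at least $2^{-b+b^c}$ over some subinterval of $I$ of length $2^{-b}$.
Every non-differentiable generator is rough.
So are $|t-1|^p$ for $1<p<2$ and any generator whose derivative contains a copy of the Cantor function.

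\begin{theorem}
\label{thm:rough}
If $f$ is rough, then $\Div_f$ is $\#\P$-hard under non-uniform reductions.
If $f$ is not differentiable, then $\Div_f$ is $\#\P$-hard under uniform reductions.
\end{theorem}

Both of our theorems go through an auxiliary problem.
Put $g(x):=f(e^x)$ and
\[
\Delta_\eta(x):=g(x-\eta)-(1+e^{-\eta})\,g(x)+e^{-\eta}g(x+\eta).
\]
This second difference vanishes when $f$ is affine.
In $\SignedSum_f$ we are given $\eta\in(0,1]$, numbers $x_0,\dots,x_n$, rational weights $w_1,\dots,w_n$ of either sign, and $b$ in unary.
The task is to approximate
\[
Z:=\sum_{S\subseteq[n]}\Big(\prod_{i\in S}w_i\Big)\,\Delta_\eta\Big(x_0+\sum_{i\in S}x_i\Big)
\]
to within $2^{-b}$.
The numbers $\eta$ and $x_i$ may be irrational, provided that we can compute polynomially many of their bits.

\begin{lemma}
\label{lem:signed}
Suppose that we are given integers $X\geq1+\sum_{i=0}^n|x_i|$ and $B\ge1$ such that $g$ is $2^B$-Lipschitz on $[-2X,2X]$.
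Then $\SignedSum_f$ can be solved with an oracle for $\Div_f$ in time polynomial in the input length, $X$, and $B$.
\end{lemma}

\begin{proof}
For rationals $0<u<1<v$, let $R_{u,v}$ be the variable of mean one with values $u$ and $v$.
It is the likelihood ratio of $(\Bern(uq),\Bern(q))$ for $q=(v-1)/(v-u)$.
If $R$ is the likelihood ratio of a pair of product distributions and is independent of $R_{u,v}$, then $D(u,v):=\E f(R_{u,v}R)$ is an $f$-divergence with one more coordinate.
Expanding the expectation over $R_{u,v}$ gives, for rational $s>0$,
\begin{equation}
\label{eq:shift}
\E f(sR)-(s-1)\,\E f(2R)=
\begin{cases}
(2-s)\,D(s,2) & \text{if } s<1,\\
\E f(R) & \text{if } s=1,\\
(2s-1)\,D(\tfrac12,s)-3(s-1)\,D(\tfrac12,2) & \text{if } s>1.
\end{cases}
\end{equation}

Replace $e^\eta$ and $e^{x_i}$ by rationals $r$ and $t_i$ whose logarithms are within $2^{-B'}$ of $\eta$ and $x_i$.
This changes $Z$ by $O\big((n+X)2^{B-B'}\prod_i(1+|w_i|)\big)$, which is small enough for a polynomial $B'$.
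Let $\Delta(t):=f(t/r)-(1+1/r)f(t)+f(rt)/r$.
Combine \eqref{eq:shift} at $s/r$, $s$, and $rs$ with coefficients $1$, $-(1+1/r)$, and $1/r$.
The terms $\E f(2R)$ cancel, so we can compute $\E\Delta(sR)$.

Suppose first that all $w_i$ are positive.
Set
\[
q_i:=\frac{w_i}{1+w_i},\qquad
p_i:=\frac{w_it_i}{1+w_it_i},\qquad
\kappa:=\prod_i\frac{1+w_i}{1+w_it_i}.
\]
The indicator vector of $S$ has $Q$-probability $\prod_{i\in S}w_i/\prod_i(1+w_i)$ and likelihood ratio $\kappa\prod_{i\in S}t_i$.
Hence $Z=\prod_i(1+w_i)\cdot\E\Delta(t_0R/\kappa)$.
Each $R_i$ lies between $t_i$ and $1/t_i$, so all likelihood ratios in our queries lie in $[e^{-2X},e^{2X}]$, and the answers have polynomial length.

For general weights, replace every $w_i$ by $w_i+\gamma$.
The sum becomes a polynomial in $\gamma$ of degree at most $n$.
Evaluate it at $n+1$ consecutive integers larger than $\max_i|w_i|$ and interpolate at $\gamma=0$.
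All coefficients used in this proof have polynomial bit length, so queries of polynomial precision suffice.
\end{proof}

With Lemma~\ref{lem:signed} in hand, we can prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Let $I$ witness roughness; if $f$ is not differentiable, let $I$ contain a point of non-differentiability.
Let $\nu$ be the measure on $\mathbb{R}$ with $\nu(x,x']=f'(e^{x'})-f'(e^x)$.
It is nonnegative and finite on bounded sets.
With $t=e^x$ and $r=e^\eta$, the number $\Delta_\eta(x)$ is the integral against $df'$ of the piecewise linear tent that is supported on $[t/r,rt]$ and has height $t(1-1/r)$ at $t$.
So there is a constant $C\geq1$ such that
\begin{equation}
\label{eq:tent}
C^{-1}\eta\,\nu[x-\eta/2,\,x+\eta/2]\;\leq\;\Delta_\eta(x)\;\leq\;C\eta\,\nu[x-\eta,\,x+\eta]
\end{equation}
for all $\eta\leq1$ and all $x$ within distance $2$ of $\ln I$.

We reduce from the $\#\P$-complete problem $\#\textsc{SubsetSum}$.
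Given positive integers $a_0,\dots,a_n$, it asks for the number $N$ of sets $S\subseteq[n]$ for which $z_S:=\sum_{i\in S}a_i-a_0$ is zero.
Let $A:=\sum_{i=0}^na_i$.
For a center $x^*$ within distance $1$ of $\ln I$ and $0\leq\delta\leq1/A$, write
\[
Z(\delta,\eta):=\sum_S\Delta_\eta(x^*+z_S\delta)=N\Delta_\eta(x^*)+E(\delta,\eta),
\]
where $E(\delta,\eta)\geq0$ collects the terms with $z_S\neq0$.
Lemma~\ref{lem:signed}, with $X,B=O(1)$, computes both $Z(\delta,\eta)$ and $\Delta_\eta(x^*)$.
Their ratio reveals $N$ provided that
\begin{equation}
\label{eq:goal}
E(\delta,\eta)\leq\tfrac14\Delta_\eta(x^*)
\end{equation}
and $\Delta_\eta(x^*)$ is at least inverse exponential in a polynomial of the input length.
It remains to choose $x^*$, $\delta$, and $\eta$.

\subparagraph{Case A: $f$ is rough.}

Let $\ell$ be the input length, which we may assume is large and satisfies $n\leq\ell$ and $A\leq2^\ell$.
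We may also assume that $1/c$ is an integer.
Put $b:=(4\ell)^{1/c}$.
By roughness, there are dyadic numbers $x^*$ and $\eta=\Theta(2^{-b})$, with $O(b)$ bits each, such that $\nu[x^*-\eta/2,x^*+\eta/2]\geq2^{-b+4\ell}$.
By \eqref{eq:tent}, we have $\Delta_\eta(x^*)=\Omega(16^\ell\eta^2)$.

Let $L:=\lfloor2^{-\ell}/\eta\rfloor$ and $\delta:=l\eta$, with $l$ uniform in $[L]$.
Fix $S$ with $z_S\neq0$.
As $l$ varies, the points $x^*+z_Sl\eta$ are at least $\eta$ apart and stay within distance $1$ of $x^*$.
The intervals of radius $\eta$ around them cover each point at most three times.
So \eqref{eq:tent} gives $\sum_l\Delta_\eta(x^*+z_Sl\eta)=O(\eta)$, and the mean of $E(\delta,\eta)$ is $O(2^n\eta/L)=O(4^\ell\eta^2)$.
By Markov's inequality, \eqref{eq:goal} fails with probability $O(4^{-\ell})$.
Thus one value of $l$ works for all instances of length $\ell$.
The advice is $(x^*,\eta,l)$.

\subparagraph{Case B: $f'$ jumps by $m>0$ at $t^*$.}

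Take $x^*:=\ln t^*$, so that $\Delta_\eta(x^*)\geq m\eta/C$ by \eqref{eq:tent}.
We must now find both $x^*$ and $\delta$ without advice.

Equation~\eqref{eq:shift} with $R=1$ evaluates $f_0(s):=f(s)-(s-1)f(2)$.
Fix a rational $\lambda$ strictly between the one-sided derivatives of $f_0$ at $t^*$.
For some constant $m'>0$, the function $f_0(s)-\lambda s$ has slope at most $-m'$ to the left of $t^*$ and at least $m'$ to its right.
Given an interval containing $t^*$, compare the values of this function at the trisection points $s_1<s_2$, with error less than $m'(s_2-s_1)$.
If the value at $s_2$ appears larger, then $t^*<s_2$; otherwise $t^*>s_1$.
Repeating this computes polynomially many bits of $x^*$ in polynomial time.

We find $\delta$ by successive refinement.
Write $e(\delta,\eta):=E(\delta,\eta)/\eta$ and $L:=\lceil4C^2\rceil$.

\begin{claim}
\label{clm:refine}
Let $\eta':=\eta/(8LA)$ and $\delta_l:=\delta+3l\eta'$ for $l\in[L]$, and suppose that $\delta_L\leq1/A$.
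Then $e(\delta_l,\eta')\leq e(\delta,\eta)/4$ for some $l$.
\end{claim}

\begin{proof}
Fix an integer $z$ with $1\leq|z|\leq A$.
The $L$ closed intervals of radius $\eta'$ around the points $x^*+z\delta_l$ are disjoint.
They lie within distance $4LA\eta'=\eta/2$ of $x^*+z\delta$.
Using both sides of \eqref{eq:tent}, we get
\[
\sum_l\frac{\Delta_{\eta'}(x^*+z\delta_l)}{\eta'}\leq C^2\,\frac{\Delta_\eta(x^*+z\delta)}{\eta}.
\]
Now sum over the sets $S$ with $z_S\ne0$ and average over $l$.
\end{proof}

The term $N\Delta_{\eta'}(x^*)$ is the same for all candidates $\delta_l$.
By approximately minimizing $Z(\delta_l,\eta')$, we therefore find $l$ with $e(\delta_l,\eta')\leq e(\delta,\eta)/4+m/(16C)$.
Start from $\delta=0$ and $\eta=1$, where $e(\delta,\eta)=O(2^n)$, and iterate.
A step raises $\delta$ by at most $3\eta/(8A)$ and divides $\eta$ by at least $8$, so all candidates stay below $1/A$.
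After $O(n)$ steps we have $e(\delta,\eta)\leq m/(4C)$, which implies \eqref{eq:goal}.
At that point $\delta$ and $\eta$ have $O(n\log A)$ bits, as required.
\end{proof}

The exponent in the definition of roughness is the right one.

\begin{proposition}
\label{prop:sharp}
Let $\rho$ be a nondecreasing integer function, computable in time polynomial in $b$, with $0\le\rho(b)\leq b/4$.
There is a generator $f$ such that $f'(1+2^{-b})-f'(1)\geq2^{-b+\rho(b)}$ for all large $b$, and $\Div_f$ is solvable in time $2^{\rho(b+O(1))}$ times a polynomial in the input length.
\end{proposition}

If $\rho(b)=b^{o(1)}$, then $\#\P$-hardness of this problem, even under non-uniform reductions, would give $\#\textsc{Sat}$ circuits of size $2^{n^{o(1)}}$.

\begin{proof}
For $l\ge1$, let $m_l:=8l^22^{\rho(l)}$ and $n_l:=2^{\lfloor l/2\rfloor}$, and define the real function
\[
f_l(t):=-\ln t-\sum_{0<|j|<m_l}\Big(1-\frac{|j|}{m_l}\Big)\frac{t^{\ii jn_l}-1}{(jn_l)^2+\ii jn_l}.
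\]
Then $t^2f_l''(t)=\sum_{|j|<m_l}(1-|j|/m_l)\,t^{\ii jn_l}$ is a Fej\'er kernel, which is nonnegative.
So $f_l$ is a generator.
Moreover, $|f_l(t)+\ln t|=O(2^{-l})$ uniformly in $t$, so $f:=\sum_lf_l/l^2$ is a generator too.

For large $b$ and $t\in[1,1+2^{-b}]$, we have $m_bn_b\ln t\leq1$.
The kernel for $l=b$ is then at least $m_b/2$, so $f_b''(t)\geq m_b/8$.
Since $f-f_b/b^2$ is convex, $f'$ increases by at least $2^{-b}m_b/(8b^2)=2^{-b+\rho(b)}$ on this interval.

To compute $b$ bits of $D_f$, note that the logarithms contribute $\frac{\pi^2}{6}\KL(Q\|P)$.
Of the other terms, only those with $l\leq b+O(1)$ matter, and \eqref{eq:char} evaluates each of them.
\end{proof}

\section{The Power of a Random Smooth Divergence}

Fix an integer $k\geq3$.
Let $\xi_1,\xi_2,\dots$ be complex numbers whose real and imaginary parts are independent standard Gaussians, and let
\[
F(x):=\sum_{j\geq1}j^{-k}\Re\big(\xi_je^{\ii jx}\big).
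\]
Differentiating $k-1$ times gives Wiener's series for a centered Brownian bridge, which almost surely converges uniformly~\cite{Kah85}.
So $F$ is a periodic $C^{k-1}$ function.
Let $\Lambda$ be the least integer above $\max|F''-F'|$, and put
\[
f(t):=-\Lambda\ln t+F(\ln t)-F(0).
\]
As $t^2f''(t)=\Lambda+(F''-F')(\ln t)>0$, this is a strictly convex generator of class $C^{k-1}$.

\begin{theorem}
\label{thm:random}
With probability one, $3\textsc{Sat}$ reduces to $\Div_f$, and a decidable language reduces non-uniformly to $\Div_f$ if and only if it belongs to $\P^{\NP}/\poly$.
In particular, $\Div_f$ is $\NP$-hard, but it is not $\#\P$-hard, even under non-uniform reductions, unless the polynomial hierarchy collapses.
\end{theorem}

The values of $D_f$ are jointly Gaussian once the $\KL$ term is removed.
Their covariances are hard to compute exactly, but imitating polynomially many Gaussians only requires a spectral approximation of their covariance matrix.
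We start by showing that an $\NP$ oracle provides one.
We use Stockmeyer's theorem~\cite{Sto83}: every $\#\P$ function can be approximated within a factor $1\pm\varepsilon$, with high probability, in randomized time polynomial in the input length and $1/\varepsilon$, given an $\NP$ oracle.

For a pair of product distributions, define
\[
Y(P,Q):=\sum_{j\geq1}j^{-k}\Re\big(\xi_j(\varphi_{P,Q}(j)-1)\big),
\qquad\text{so that}\qquad
D_f(P\|Q)=\Lambda\,\KL(Q\|P)+Y(P,Q).
\]

\begin{lemma}
\label{lem:gram}
Given pairs $(P_u,Q_u)$ for $u\in[t]$ and rationals $\tau,\varepsilon\in(0,1)$, let $G$ be $\tau^2I$ plus the covariance matrix of the variables $Y(P_u,Q_u)$.
A rational symmetric matrix $\tilde G$ with $G\preceq\tilde G\preceq(1+\varepsilon)G$ can be computed by circuits with $\NP$ oracle gates, of size polynomial in the input length and $1/\varepsilon$.
\end{lemma}

\begin{proof}
For a rational vector $x$, we have
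\[
x^\top Gx=\tau^2\|x\|^2+\sum_{j\geq1}j^{-2k}\Big|\sum_ux_u\big(\varphi_{P_u,Q_u}(j)-1\big)\Big|^2.
\]
The diagonal entries of $G$ are less than $6$, so $\tau^2I\preceq G\preceq6tI$.
Truncate the series at an exponentially large $j$ and evaluate its terms to polynomially many bits by \eqref{eq:char}.
The resulting error is negligible compared with $\tau^2\|x\|^2$.
The terms are nonnegative, so what remains is a scaled $\#\P$ function.
Thus Stockmeyer's theorem approximates $x^\top Gx$ to any inverse polynomial relative error.

Put $\delta:=\varepsilon/36$.
We repeatedly improve an upper bound $H\succeq G$, starting from $H_0:=6tI$.
By symmetric Gaussian elimination and scaling by powers of two, find a rational matrix $W$ with $I/4\preceq W^\top HW\preceq I$.
Then $G':=W^\top GW\preceq I$.
Its entries are given by
\[
4G'_{uv}=(e_u+e_v)^\top G'(e_u+e_v)-(e_u-e_v)^\top G'(e_u-e_v).
\]
Both quadratic forms are at most $4$ and can be approximated as above.
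We thus obtain a symmetric $G''$ within $\delta$ of $G'$ in operator norm.
The matrix $H':=W^{-\top}(G''+\delta I)W^{-1}$ satisfies $G\preceq H'\preceq G+8\delta H$.
To keep the bit length bounded, round the entries of $H'$ to a fixed fine grid and raise its diagonal, so that $H'$ grows by a matrix between $0$ and $\delta\tau^2I\preceq\delta H$.
Now $G\preceq H'\preceq G+(\varepsilon/4)H$.

After $i$ rounds, we have $G\preceq H_i\preceq(1+\varepsilon/2)G+4^{-i}\,6tI$.
So $i=O(\log(t/(\varepsilon\tau)))$ rounds suffice.
Finally, amplify the success probability of each use of Stockmeyer's algorithm and fix coins that work for all inputs of the given length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We prove that $3\textsc{Sat}$ reduces to $\Div_f$, and then that every decidable language reducing non-uniformly to $\Div_f$ is in $\P^\NP/\poly$.
Together these give the equivalence.
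If $\Div_f$ were $\#\P$-hard, then $\P^{\#\P}\subseteq\P^\NP/\poly$ would follow.
The polynomial hierarchy is contained in $\P^{\#\P}$~\cite{Tod91}, and $\Sigma_2^\P\subseteq\Pi_2^\P/\poly$ implies that it collapses~\cite{Yap83}.
This gives the last assertion.

\paragraph{$\NP$-hardness:}

Take a 3-CNF formula of length $\ell$ on $m$ variables.
Let $r_1,\dots,r_m$ be the first $m$ primes and let $M$ be their product.
An integer $j$ encodes the assignment in which variable $i$ is true exactly when $r_i$ divides $j$.
Every assignment is encoded by some $j\in[M]$.
Let $V(j)$ be the number of clauses that this assignment violates.
The indicator of $r\mid j$ is $\frac1r\sum_{a=0}^{r-1}e^{2\pi\ii aj/r}$.
Multiplying out each clause gives
\[
V(j)=\sum_uv_ue^{\ii jx_u},
\]
with polynomially many terms, rational $v_u$, explicit $x_u\in[0,2\pi)$, and $\sum_u|v_u|\leq8\ell$.
Define
\[
\theta:=4^{-\ell}M^{-k-2},\qquad
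\lambda:=\ell+\lceil\log_2(1/\theta)\rceil,\qquad
D:=(8\ell\lambda)^2,\qquad
h(j):=\prod_u\Big(1-\frac{\lambda v_u}{D}e^{\ii jx_u}\Big)^{D}.
\]
Since $\big|\ln|1+y|-\Re y\big|\leq|y|^2$ for $|y|\leq1/2$, every integer $j$ satisfies
\begin{equation}
\label{eq:filter}
\big|\ln|h(j)|+\lambda V(j)\big|\leq1.
\end{equation}

Consider the $\SignedSum_f$ instance with $\eta:=1/M$, $x_0:=0$, and $D$ copies of each $x_u$, each with weight $-\lambda v_u/D$.
The function $g$ is Lipschitz on $\mathbb{R}$, so Lemma~\ref{lem:signed} evaluates it in polynomial time.
Its value is $\Lambda\eta(1-e^{-\eta})h(0)+Z'$, where
\[
Z':=\sum_{j\geq1}j^{-k}\Re\big(\xi_j\,d(j)h(j)\big),
\qquad
d(j):=e^{-\ii j\eta}\big(1-e^{\ii j\eta}\big)\big(1-e^{-\eta+\ii j\eta}\big).
\]
The integer $\Lambda$ is built into the reduction, so we can compute $Z'$ to within $\theta$.
Note that $|d(j)|\leq4$ for all $j$, and $|d(j)|\geq1/(4M^2)$ for $j\in[M]$.

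If the formula is unsatisfiable, then \eqref{eq:filter} gives $|Z'|\leq4e^{1-\lambda}\sum_jj^{-k}|\xi_j|$.
The series is almost surely finite, so $|Z'|\leq\theta$ once $\ell$ is large.
If the formula is satisfiable, then $|h(j)|\geq1/e$ for some $j\in[M]$.
In this case $Z'$ is Gaussian with standard deviation at least $M^{-k-2}/(4e)$, so $\Pr[|Z'|\leq3\theta]=O(4^{-\ell})$.
There are at most $2^\ell$ formulas of length $\ell$.
By the Borel--Cantelli lemma, almost surely $|Z'|>3\theta$ for all but finitely many satisfiable formulas.
Comparing our estimate of $|Z'|$ with $2\theta$, and storing the finitely many exceptions, decides $3\textsc{Sat}$.

\paragraph{Membership in $\P^\NP/\poly$:}

There are countably many decidable languages.
So it is enough to fix a language $\mathcal{L}$ that reduces non-uniformly to $\Div_f$ with positive probability, and to show that $\mathcal{L}\in\P^\NP/\poly$.
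(The events in question are measurable, being countable Boolean combinations of inequalities on values of $D_f$.)

By countability again, there are an integer $\Lambda_0$, a polynomial $s$, and a machine $\mathcal{M}$ such that, with positive probability, $\Lambda=\Lambda_0$ and $\mathcal{M}$ is a correct reduction with $s(n)$ bits of advice.
We may assume that $\mathcal{M}$ always halts in polynomial time and makes exactly $s(n)$ queries, each of length at most $s(n)$.
Fix $n$ and write $s:=s(n)$.
Some single advice string works on an event $\mathcal{E}\subseteq\{\Lambda=\Lambda_0\}$ of probability at least $2^{-\sigma}$, where $\sigma=s+O(1)$ is an integer.
Give this string to $\mathcal{M}$, and set
\[
K:=2\sigma+8,\quad T:=Ks,\quad U:=4(T+\sigma+3),\quad
\varepsilon:=\frac1{4T(T+4U)},\quad
\tau:=\frac{2^{-s}}{16T},\quad
\beta:=\frac{\varepsilon\tau}{T}.
\]

We run $\mathcal{M}$ on $K$ inputs in succession, in the following \emph{noisy experiment}.
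For the $t$-th query overall, let
\[
y_t:=Y(P_t,Q_t)+\tau\zeta_t,
\]
where the $\zeta_t$ are fresh standard Gaussians.
We record $\bar y_t$, the multiple of $\beta$ nearest to $y_t$.
To answer the query, we add to $\bar y_t$ a fixed $(2^{-s}/8)$-approximation of $\Lambda_0\KL(Q_t\|P_t)$ and round to the requested precision.
A \emph{history} is the list of queries and recorded values so far, together with the inputs used.
A \emph{strategy} is an arbitrary function that chooses the next $n$-bit input from the history.

With probability at least $1/2$, independently of $\xi$, all $|\zeta_t|$ are at most $2T$.
If this happens and $\mathcal{E}$ holds, then all answers are valid.
Thus, for every strategy,
\begin{equation}
\label{eq:noisy}
\Pr_{\rm noisy}[\text{all $K$ runs are correct}]\geq2^{-\sigma-1}.
\end{equation}
This probability is exponentially small, so we need a simulation that is accurate in a multiplicative sense.

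\begin{claim}
\label{clm:sim}
There is a randomized polynomial-size circuit with $\NP$ oracle gates that maps a history and a new query to a recorded value, and has the following property.
If it supplies all the recorded values, then for every strategy and every set $\mathcal{H}$ of complete histories,
\[
\Pr_{\rm sim}[\mathcal{H}]\geq\tfrac12\Big(\Pr_{\rm noisy}[\mathcal{H}]-2^{-\sigma-2}\Big)-2^{-\sigma-4}.
\]
\end{claim}

\begin{proof}
Let $G_t$ and $\tilde G_t$ be the matrices of Lemma~\ref{lem:gram} for the first $t$ queries.
The simulator draws $y_t$ as the last coordinate of a centered Gaussian vector with covariance $\tilde G_t$, conditioned on the other coordinates being $\bar y_1,\dots,\bar y_{t-1}$.
It records $\bar y_t$, clipped to $[-3U,3U]$ so that histories have polynomial length.
The conditional mean and variance are explicit rationals, so polynomially many coins implement a step to within statistical distance $2^{-\sigma-4}/T$.
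This accounts for the last term of the claim, and we now treat the sampling as exact.

Write $\gamma_G$ for the centered Gaussian density with covariance $G$, and $\|z\|_G^2:=z^\top G^{-1}z$.
Fix a strategy, so that the $t$-th query is a function of $y_{<t}$.
In the noisy experiment, $y_t$ is a linear functional of the standard Gaussian sequence $(\xi,\zeta)$.
Orthonormalize these functionals in order.
The $t$-th resulting functional is determined by $y_{<t}$ and is orthogonal to the earlier ones.
Its value $Z_t$ is therefore a standard Gaussian independent of the past.
Consequently, $y_t$ has conditional density $\gamma_{G_t}(y_{\leq t})/\gamma_{G_{t-1}}(y_{<t})$, and $\|y_{\leq t}\|_{G_t}^2=Z_1^2+\dots+Z_t^2$.

Call $y\in\mathbb{R}^T$ \emph{good} if $\|y\|_{G_T}^2\leq U$.
Since $\E e^{Z_t^2/4}=\sqrt2$, the noisy experiment produces a vector that is not good with probability at most $2^{T/2}e^{-U/4}\leq2^{-\sigma-2}$.
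A good $y$ has $|y_t|\leq\sqrt{6U}$ for all $t$, so it is never clipped.

In the simulation, the conditional density of $y_t$ is $\gamma_{\tilde G_t}(\bar y_{<t},y_t)/\gamma_{\tilde G_t^-}(\bar y_{<t})$, where $\tilde G_t^-$ is the leading $(t-1)\times(t-1)$ block of $\tilde G_t$.
For a good $y$, compare numerator with numerator and denominator with denominator.
Each comparison is between some $\gamma_G(z)$ and $\gamma_{\tilde G}(z')$ with
\[
G\preceq\tilde G\preceq(1+\varepsilon)G,\qquad
\|z\|_G^2\leq U,\qquad
\|z-z'\|_G\leq\sqrt T\beta/\tau\leq\varepsilon.
\]
It follows that
\[
0\leq\ln\frac{\det\tilde G}{\det G}\leq\varepsilon T,\qquad
\big|\|z'\|_{\tilde G}^2-\|z'\|_G^2\big|\leq4\varepsilon U,\qquad
\big|\|z'\|_G^2-\|z\|_G^2\big|\leq3\varepsilon U.
\]
Hence $|\ln\gamma_{\tilde G}(z')-\ln\gamma_G(z)|\leq\varepsilon(T+4U)=1/(4T)$.
There are at most $2T$ comparisons.
So at every good $y$, the simulated joint density is at least $e^{-1/2}\geq1/2$ times the noisy one.
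Integrating over the good vectors whose history lies in $\mathcal{H}$ proves the claim.
\end{proof}

By \eqref{eq:noisy} and Claim~\ref{clm:sim}, under every strategy all $K$ simulated runs are correct with probability at least $2^{-\sigma-4}$.
Suppose that, after every history that the simulator can reach in fewer than $K$ complete runs, some input makes the next run wrong with probability more than $1/3$.
The strategy that always picks such an input would make all runs correct with probability at most $(2/3)^K<2^{-\sigma-4}$, a contradiction.

So there is one history from which the next simulated run decides $\mathcal{L}$ on \emph{every} $n$-bit input with probability at least $2/3$.
Hardwire this history, take the majority of independent runs from it, and fix the coins.
The result is a polynomial-size circuit with $\NP$ oracle gates for $\mathcal{L}$ on inputs of length $n$.
\end{proof}

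The generator in Theorem~\ref{thm:random} is random, and hence almost surely not computable.
We do not know whether some polynomial-time computable generator is $\NP$-hard without being $\#\P$-hard.

\section{Bibliographical Remarks}

The closest work is~\cite{BGM24}, which is the case $f(t)=|t-1|/2$ of the hardness in Theorem~\ref{thm:rough}.
We borrow from it the parametrization of marginals by their odds and the idea of isolating one value of the likelihood ratio by subtracting divergences.
Earlier, Murtagh and Vadhan~\cite{MV16} showed that optimal composition in differential privacy is $\#\P$-complete; that problem concerns a hockey-stick divergence between product distributions.
Both generators are piecewise linear, so the terms that we collect in $E(\delta,\eta)$ can be made to vanish.
Cruz, Calmon, and Yu~\cite{CCY26} proved that the tensorizable $f$-divergences are the power divergences and the nonnegative combinations of the two Kullback--Leibler divergences.

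Relative approximation is a different matter: TV distance between product distributions has randomized and deterministic approximation schemes~\cite{FGJW23,FLL24}, including a randomized one that is linear in the dimension~\cite{ABG26}.
Feng and Fu~\cite{FF25} study relative approximation of several $f$-divergences between Ising models.

Theorem~\ref{thm:random} is in the spirit of the result of Bennett and Gill~\cite{BG81} that a random oracle has the power of randomness alone; here one query combines exponentially many random values.
Hardness by interpolation goes back to Valiant~\cite{Val79}, and the encoding of clauses by primes and roots of unity is due to Plaisted~\cite{Pla84}.
Iterative refinement of a spectral upper bound, as in Lemma~\ref{lem:gram}, appears in spectral sparsification~\cite{KLM14}.
Our removal of $f$-dependent advice adapts an argument of Aaronson~\cite{Aar05} and resembles Unruh's presampling~\cite{Unr07}.

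{\small
\begin{thebibliography}{FGJW23}

\bibitem[Aar05]{Aar05}
S.~Aaronson.
Limitations of quantum advice and one-way communication.
\emph{Theory of Computing}, 1, 2005.

\bibitem[ABG26]{ABG26}
K.~Anand, A.~Benford, and H.~Guo.
Linear time approximation of the TV distance between product distributions.
arXiv:2607.27088, 2026.

\bibitem[BG81]{BG81}
C.~H. Bennett and J.~Gill.
Relative to a random oracle $A$, $\P^A\neq\NP^A\neq\mathsf{co}\text{-}\NP^A$ with probability~1.
\emph{SIAM J. Comput.}, 10, 1981.

\bibitem[BGM$^+$24]{BGM24}
A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, and N.~V. Vinodchandran.
Total variation distance for product distributions is $\#\P$-complete.
arXiv:2405.08255, 2024.

\bibitem[CCY26]{CCY26}
R.~Cruz, F.~P. Calmon, and Q.~Yu.
A complete characterization of tensorizable $f$-divergences.
arXiv:2608.28556, 2026.

\bibitem[FF25]{FF25}
W.~Feng and Y.~Fu.
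On approximating the $f$-divergence between two Ising models.
arXiv:2509.05016, 2025.

\bibitem[FGJW23]{FGJW23}
W.~Feng, H.~Guo, M.~Jerrum, and J.~Wang.
A simple polynomial-time approximation algorithm for the total variation distance between two product distributions.
In \emph{SOSA}, 2023.

\bibitem[FLL24]{FLL24}
W.~Feng, L.~Liu, and T.~Liu.
On deterministically approximating total variation distance.
In \emph{SODA}, 2024.

\bibitem[Kah85]{Kah85}
J.-P. Kahane.
\emph{Some Random Series of Functions}.
Cambridge University Press, second edition, 1985.

\bibitem[KLM$^+$14]{KLM14}
M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford.
Single pass spectral sparsification in dynamic streams.
In \emph{FOCS}, 2014.

\bibitem[MV16]{MV16}
J.~Murtagh and S.~Vadhan.
The complexity of computing the optimal composition of differential privacy.
In \emph{TCC}, 2016.

\bibitem[Pla84]{Pla84}
D.~A. Plaisted.
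New NP-hard and NP-complete polynomial and integer divisibility problems.
\emph{Theoret. Comput. Sci.}, 31, 1984.

\bibitem[Sto83]{Sto83}
L.~Stockmeyer.
The complexity of approximate counting.
In \emph{STOC}, 1983.

\bibitem[Tod91]{Tod91}
S.~Toda.
PP is as hard as the polynomial-time hierarchy.
\emph{SIAM J. Comput.}, 20, 1991.

\bibitem[Unr07]{Unr07}
D.~Unruh.
Random oracles and auxiliary input.
In \emph{CRYPTO}, 2007.

\bibitem[Val79]{Val79}
L.~G. Valiant.
The complexity of enumeration and reliability problems.
\emph{SIAM J. Comput.}, 8, 1979.

\bibitem[Yap83]{Yap83}
C.~K. Yap.
Some consequences of non-uniform conditions on uniform classes.
\emph{Theoret. Comput. Sci.}, 26, 1983.

\end{thebibliography}
}

\end{document}
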